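\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,bm,enumerate}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\bth}{\bm{\theta}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\MM}{\mathbb{M}_{NT}}
\newcommand{\MB}{\bar{\mathbb{M}}_{NT}}
\newcommand{\WW}{\mathbb{W}_{NT}}

\begin{document}

\title{Factors along a Random Curve:\\ A Short Proof of the Modal Factor Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
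\maketitle

\begin{abstract}
The modal factor model of \citet{ST2024} describes the conditional mode of an $N\times T$ panel by a few latent factors, which are estimated by maximizing a kernel objective function with bandwidth $h$. Their main theorem states that the average estimation error is of order $(\min\{N,T\}h^3)^{-1/2}+h^2$ when the errors are independent across units and strongly mixing over time. This paper gives a short, self-contained proof of that theorem. The fluctuation of the objective function is written as the integral of its gradient along a random cubic curve. Jensen's inequality then bounds it, for all parameter values at once, in terms of a single integral. This step replaces the preliminary consistency proof, the covering numbers, the chaining and the peeling. The argument uses only one derivative of the kernel and gives the rate in mean square.
\end{abstract}

\section{Introduction}

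Factor models summarize a large panel of time series by a small number of common variables. The classical theory concerns factors that move the mean of the observations \citep{BN2002,Bai2003}, and \citet{CDG2021} develop a parallel theory for factors that move a given quantile. Building on modal regression \citep{KS2012,YL2014}, \citet{ST2024} introduce factors that move the mode. Their Theorem 3.1 gives the average convergence rate of the estimated factors, loadings and common components, and their results on inference and model selection build on its proof.

That rate is delicate for three reasons. The objective function is not concave, the number of parameters grows with the sample, and the Lipschitz constant $h^{-2}$ of the kernel loss is much larger than the standard deviation $h^{-3/2}$ of its derivative. \citet{ST2024} follow the empirical process route of \citet{CDG2021}. They prove consistency with a net and an exponential inequality for mixing sequences, bound the local fluctuations by truncation and chaining with a local entropy estimate, and finish by peeling the parameter space into shells.

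This paper proves the same theorem by a shorter route, which differs in three respects. First, uniformity in the parameter comes from the fundamental theorem of calculus and Jensen's inequality (Lemma \ref{lem-curve}). The resulting bound holds on the whole parameter space, so nothing has to be localized or discretized. Second, serial dependence enters only through the Laplace transform of one directional derivative at one fixed point. It is handled by a bounded number of applications of the Cauchy--Schwarz inequality (Lemma \ref{lem-mix}), without coupling. Third, the conclusion is somewhat stronger, since the rate holds in mean square and under weaker conditions on the kernel and the bandwidth. Beyond elementary analysis and probability, the proof uses only Weyl's eigenvalue inequality and the covariance inequality for bounded mixing variables.

Several earlier works are close to this one. \citet{BN2020} simplify the proofs for principal components. \citet{Liu2026} treats quantile and other Lipschitz losses under dependence by entropy bounds, chaining and peeling, with logarithmic losses for general mixing errors. Penalized suprema of random fields are bounded from exponential moments of the gradient by \citet{Spokoiny2009}, who uses entropy arguments. Lemma \ref{lem-curve} is a statement of that type, and its proof combines three known ideas. Controlling a sample path by one random integral goes back to \citet{GRR1970}; see \citet{Bednorz2007} for a Sobolev inequality of this kind. Using a change of measure in place of a net is the PAC-Bayesian method \citep{Catoni2007,Zhivotovskiy2021}. Integrating a gradient along a curve whose position and velocity have a known joint law is the Maurey--Pisier argument for Gaussian concentration \citep{Pisier1986}. We have not seen them combined as they are here. Lemma \ref{lem-mix} iterates the blocking step in Lemma 8 of \citet{MPR2009}, and Lemma \ref{lem-id} is the usual eigenvector perturbation argument \citep{DK1970,YWS2015}.

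Section \ref{Sec2} recalls the model and the estimator. Section \ref{Sec3} states the assumptions and the theorem and explains the argument. Section \ref{Sec4} concludes. The complete proof is in the Appendix.

\emph{Notations}. A prime denotes transposition, $g^{(v)}$ is the $v$-th derivative of $g$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a square matrix $\mathbf A$, $\operatorname{sgn}(\mathbf A)$ is the diagonal matrix whose $j$-th diagonal entry is $1$ if $\mathbf A_{jj}\geq0$ and $-1$ otherwise. We put $L_{NT}=\min\{N,T\}$. The letter $C$ denotes positive constants that do not depend on $N,T,h,i,t$ or the parameter value, and $x\lesssim y$ means $x\leq Cy$.

\section{The model and estimation}\label{Sec2}

\subsection{The modal factor model}

The observations are
\begin{equation*}
X_{it}=\bl_{0i}'\bff_{0t}+e^0_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T,
\end{equation*}
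where the loadings $\bl_{0i}$ and the factors $\bff_{0t}$ lie in $\mathbb R^r$, the number $r$ is fixed and known, and $e^0_{it}$ has a density $g_{it}$ with mode zero. As in \citet[Section 2.2]{ST2024}, the factors are treated as fixed parameters. Thus all probabilities, expectations, densities and mixing coefficients below refer to the law of the errors given the factor path.

\subsection{Estimating the factors and loadings}

Let $M=(N+T)r$. We identify $\bth=(\bl_1',\ldots,\bl_N',\bff_1',\ldots,\bff_T')'\in\mathbb R^M$ with the pair of matrices $\bL=(\bl_1,\ldots,\bl_N)'$ and $\bF=(\bff_1,\ldots,\bff_T)'$, and write $\bth_0=(\bL_0,\bF_0)$ for the true value. Given $\mathcal A,\mathcal F\subset\mathbb R^r$, the parameter space $\bTh$ consists of all $\bth$ with $\bl_i\in\mathcal A$ and $\bff_t\in\mathcal F$ for all $i,t$, such that
\begin{equation}\label{norm}
\bF'\bF/T=\mathbb I_r,\qquad \bL'\bL/N\ \text{is diagonal with non-increasing diagonal entries}.
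\end{equation}
For a kernel $K$ and a bandwidth $h$, put $K_h(u)=K(u/h)/h$. The estimator $\hat\bth=(\hat\bL,\hat\bF)$ is a measurable maximizer over $\bTh$ of
\begin{equation*}
\MM(\bth)=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^TK_h(X_{it}-\bl_i'\bff_t).
\end{equation*}
The error in the common components is measured by
\begin{equation*}
d(\bth,\bth_0)=\|\bL\bF'-\bL_0\bF_0'\|/\sqrt{NT}.
\end{equation*}

\section{Asymptotic properties}\label{Sec3}

Each assumption below is implied by the assumption with the same number in \citet{ST2024}. All bounds in them are uniform in $i,t,s,N,T$.

\begin{assumption}\label{Ass1}(Factors and loadings)
The sets $\mathcal A$ and $\mathcal F$ are compact and $\bth_0\in\bTh$. Moreover $\bL_0'\bL_0/N=\operatorname{diag}(\sigma_{N1},\ldots,\sigma_{Nr})$, where $\sigma_{Nj}\to\sigma_j$ and $\sigma_1>\cdots>\sigma_r>0$.
\end{assumption}

\begin{assumption}\label{Ass2}(Dependence)
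The $N$ series $\{e^0_{it}\}_{t\leq T}$ are independent of one another. Each is $\alpha$-mixing with $\alpha(n)\leq B\rho^n$, where $B>0$ and $\rho\in(0,1)$.
\end{assumption}

\begin{assumption}\label{Ass3}(Density)
\begin{enumerate}[(i)]
\item $g_{it}$ and its first three derivatives are continuous and bounded.
\item For each $u_0>0$ there is $\underline g>0$ with $g_{it}(u)\leq g_{it}(0)-\underline g$ whenever $|u|\geq u_0$.
\item $g_{it}^{(1)}(0)=0$ and $g_{it}^{(2)}(0)\leq-\underline g_1$ for some $\underline g_1>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{Ass4}(Joint density)
For $t\neq s$, the pair $(e^0_{it},e^0_{is})$ has a bounded density.
\end{assumption}

\begin{assumption}\label{Ass5}(Kernel)
$K$ is symmetric and continuously differentiable, with $\int K(u)du=1$ and $\int u^2|K(u)|du<\infty$. Its derivative $K^{(1)}$ is bounded and integrable.
\end{assumption}

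\begin{assumption}\label{Ass6}(Bandwidth)
There is $\gamma>0$ such that $L_{NT}h^3\geq1$ and $Th^\gamma\leq1$ for all large $N,T$.
\end{assumption}

\citet{ST2024} ask for more in several places. They take $\bth_0$ to be an interior point, impose mixing on the whole vector of factors and errors, and require a bounded second derivative of $K$. Their bandwidth satisfies $L_{NT}h^3/\log L_{NT}\to\infty$ and $\max\{N,T\}h^\gamma\to0$. The following result therefore contains their Theorem 3.1.\footnote{Section 3 of \citet{ST2024} prints $d$ without the square root, while their proof of the theorem uses the distance defined here. Since $\delta_{NT}$ is bounded, part (c) gives the assertion under both readings.}

\begin{theorem}\label{Thm1}
Let $\delta_{NT}=(L_{NT}h^3)^{-1/2}+h^2$ and $\hat\bS=\operatorname{sgn}(\hat\bF'\bF_0)$. If Assumptions \ref{Ass1}--\ref{Ass6} hold and $N,T\to\infty$, then
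\begin{enumerate}[(a)]
\item $\|\hat\bL-\bL_0\hat\bS\|/\sqrt N=O_p(\delta_{NT})$;
\item $\|\hat\bF-\bF_0\hat\bS\|/\sqrt T=O_p(\delta_{NT})$;
\item $d(\hat\bth,\bth_0)=O_p(\delta_{NT})$.
\end{enumerate}
In fact, each of the three quantities has second moment $O(\delta_{NT}^2)$.
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item Away from $\bth_0$ the expected objective function falls by a multiple of $d^2(\bth,\bth_0)$, up to a bias of order $h^4$. It is therefore enough to bound the random fluctuation everywhere by a small multiple of $d^2(\bth,\bth_0)$ plus one random variable with mean $O((L_{NT}h^3)^{-1})$.

\item To find that random variable, we rescale the parameter and join $\bth_0$ to $\bth$ by a random curve. At time $s\in(0,1)$, its position and velocity are jointly uniform on a set of volume $\{s(1-s)\}^{2M}$. An average over this set is controlled by an integral that does not depend on $\bth$, at a cost equal to the logarithm of the reciprocal volume. The cost integrates over $s$ to $4M$. This is why no logarithm appears in the rate, whereas a single fine net would cost a multiple of $M\log L_{NT}$.

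\item The tail inequality used by \citet[Lemma A.2]{ST2024} has an additive mixing remainder, bounded by $\rho^{T^{1/\gamma}}$ times a polynomial factor. The proof of their Lemma A.3 absorbs this remainder into the exponential term. The maximal inequality that follows involves probabilities below $e^{-(N+T)}$, far smaller than that bound, so the step needs a further argument. The issue does not arise here, because mixing costs only an additive constant per unit in the logarithm of the Laplace transform.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{Sec4}

The convergence rate of the modal factor estimator follows from the curvature of the error density at its mode, an eigenvector perturbation bound, and an exponential moment bound for the gradient at a fixed point. A random curve turns the last of these into a uniform bound. That step does not use the factor structure, so it may be useful for other smooth estimation problems with many parameters. The limiting distributions and the factor number estimators of \citet{ST2024} are separate results and are not treated here.

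\section*{Appendix}
\appendix

Assumptions \ref{Ass1}--\ref{Ass6} are in force throughout, and $N,T$ are large. Fix $R\geq1$ such that every element of $\mathcal A\cup\mathcal F$ has norm at most $R$. For $\bth\in\mathbb R^M$, define $\MB(\bth)=E[\MM(\bth)]$,
\begin{equation*}
\WW(\bth)=\MM(\bth)-\MB(\bth),\qquad D^2(\bth)=\|\bL-\bL_0\|^2/N+\|\bF-\bF_0\|^2/T .
\end{equation*}
We use two standard facts. Weyl's inequality says that the $j$-th largest eigenvalues of symmetric matrices $\mathbf A$ and $\mathbf A_0$ differ by at most $\|\mathbf A-\mathbf A_0\|$. The covariance inequality says that
\begin{equation}\label{cov}
|\operatorname{Cov}(U,V)|\leq4\alpha(n)\|U\|_\infty\|V\|_\infty
\end{equation}
if $U$ is a function of an $\alpha$-mixing sequence up to time $t$ and $V$ is a function of it from time $t+n$ on; see, e.g., \citet[equation (1.2)]{MPR2009}.

\section{Proof of Theorem \ref{Thm1}}

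\begin{lemma}\label{lem-drift}
There is a constant $a>0$ such that, for all $i,t$ and $|u|\leq2R^2$,
\begin{equation*}
E[K_h(e^0_{it}-u)-K_h(e^0_{it})]\leq-au^2+Ch^4 .
\end{equation*}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-drift}.}
Put $\phi(w)=g_{it}(u+w)-g_{it}(w)$. By Taylor's theorem and Assumption \ref{Ass3} (i), (iii), there is $u_0>0$ such that $\phi(0)\leq-\underline g_1u^2/4$ when $|u|\leq u_0$. For $u_0\leq|u|\leq2R^2$, Assumption \ref{Ass3} (ii) gives $\phi(0)\leq-\underline g$. Hence $\phi(0)\leq-2au^2$ in both cases, for some $a>0$. Also $|\phi^{(2)}|\leq|u|\sup|g_{it}^{(3)}|$. Since $K$ is symmetric and integrates to one, the expectation in the lemma equals
\begin{equation*}
\int K(z)\phi(hz)\,dz\leq\phi(0)+Ch^2|u|\leq-au^2+C^2h^4/(4a).\tag*{$\square$}
\end{equation*}

\begin{lemma}\label{lem-id}
For $\bth\in\bTh$, let $\bS=\operatorname{sgn}(\bF'\bF_0)$ and $\tilde\bth=(\bL\bS,\bF\bS)$. Then $D^2(\tilde\bth)\leq C_1d^2(\bth,\bth_0)$ for a constant $C_1$.
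\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-id}.}
Let $\bG=\bL\bF'/\sqrt{NT}$ and $\bG_0=\bL_0\bF_0'/\sqrt{NT}$, and write $d=\|\bG-\bG_0\|$. Both matrices have norm at most $R^2$, so $\epsilon:=\|\bG'\bG-\bG_0'\bG_0\|\leq2R^2d$. Let $\bu_j$ and $\bu_{0j}$ be the $j$-th columns of $\bF\bS/\sqrt T$ and $\bF_0/\sqrt T$, so that $\bu_j'\bu_{0j}\geq0$. By \eqref{norm}, they are unit eigenvectors for the $j$-th largest eigenvalues of $\bG'\bG$ and $\bG_0'\bG_0$. Weyl's inequality therefore gives $\|(\bG_0'\bG_0-\sigma_{Nj}\mathbb I_T)\bu_j\|\leq2\epsilon$.

By Assumption \ref{Ass1}, all other eigenvalues of $\bG_0'\bG_0$, including zero, differ from $\sigma_{Nj}$ by at least a constant $\Delta>0$. Expanding $\bu_j$ in an eigenbasis of $\bG_0'\bG_0$, we obtain
\begin{equation*}
\|\bu_j-\bu_{0j}\|^2=2(1-\bu_j'\bu_{0j})\leq2\{1-(\bu_j'\bu_{0j})^2\}\leq8\epsilon^2/\Delta^2\lesssim d^2 .
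\end{equation*}
The $j$-th column of $(\bL\bS-\bL_0)/\sqrt N$ is $\bG\bu_j-\bG_0\bu_{0j}$, and its norm is at most $d+R^2\|\bu_j-\bu_{0j}\|\lesssim d$. Summing the squares over $j\leq r$ proves the lemma. \hfill$\square$

\bigskip

The next lemma is the only place where a supremum over the parameter has to be controlled.

\begin{lemma}\label{lem-curve}
Let $Q=\prod_{j=1}^M[-R_j,R_j]$ with every $R_j\geq1$, and let $Z$ be a random continuously differentiable function on $\mathbb R^M$. Suppose that, for some $A\geq0$ and $\beta>0$,
\begin{equation*}
\log E\exp\{v'\nabla Z(y)\}\leq A+\beta\|v\|^2\qquad\text{for all }y,v\in2Q .
\end{equation*}
Then
\begin{equation*}
E\sup_{x\in Q}\big\{Z(x)-Z(0)-3\beta\|x\|^2\big\}\leq A+M\{4+3\beta+\log(\pi/\beta)\}.
\end{equation*}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-curve}.}
Define
\begin{equation*}
\psi(y,v)=v'\nabla Z(y)-\beta\|y\|^2-2\beta\|v\|^2,\qquad \mathcal I=\int_{2Q}\int_{2Q}e^{\psi(y,v)}\,dy\,dv .
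\end{equation*}
By Fubini's theorem and the Gaussian integral, $E[\mathcal I]\leq e^A(\pi/\beta)^M$.

Now fix a realization of $Z$ and a point $x\in Q$. Let $U,V$ be independent and uniform on $[-\frac12,\frac12]^M$, and let $E_*$ denote expectation over them. Join $0$ to $x$ by the curve $p_s$, $0\leq s\leq1$, with position and velocity
\begin{equation*}
p_s=sx+s(1-s)(U+sV),\qquad \dot p_s=x+(1-2s)U+(2s-3s^2)V .
\end{equation*}
The coordinates of $p_s-sx$ and $\dot p_s-x$ have mean zero and lie in $[-1,1]$. Hence $p_s,\dot p_s\in2Q$, and both $E_*\|p_s\|^2$ and $E_*\|\dot p_s\|^2$ are at most $\|x\|^2+M$. In each coordinate, the affine map $(U,V)\mapsto(p_s,\dot p_s)$ has determinant
\begin{equation*}
s(1-s)(2s-3s^2)-s^2(1-s)(1-2s)=s^2(1-s)^2 .
\end{equation*}
So for $0<s<1$ the density of $(p_s,\dot p_s)$ is at most $\{s(1-s)\}^{-2M}$, and Jensen's inequality gives
\begin{equation*}
E_*\psi(p_s,\dot p_s)\leq\log E_*e^{\psi(p_s,\dot p_s)}\leq\log\mathcal I-2M\log\{s(1-s)\}.
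\end{equation*}
Since $\int_0^1\log\{s(1-s)\}ds=-2$, it follows that
\begin{equation*}
Z(x)-Z(0)=\int_0^1E_*[\dot p_s'\nabla Z(p_s)]\,ds\leq\log\mathcal I+4M+3\beta(\|x\|^2+M).
\end{equation*}
This holds for every $x\in Q$ with the same $\mathcal I$. The lemma follows from $E[\log\mathcal I]\leq\log E[\mathcal I]$. \hfill$\square$

\begin{lemma}\label{lem-mix}
Fix an integer $k\geq1$. There are $c,C>0$, depending only on $k,B,\rho$, with the following property. Let $m\geq2$ be an integer with $T\leq m^k$. If $Y_1,\ldots,Y_T$ have mean zero, satisfy $|Y_t|\leq c/m$, and are $\alpha$-mixing with $\alpha(n)\leq B\rho^n$, then
\begin{equation*}
\log E\exp\Big(\sum_{t=1}^TY_t\Big)\leq C+C\sum_{|t-s|<m}|E[Y_tY_s]| .
\end{equation*}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-mix}.}
Choose $\kappa\in(0,1]$ with $\rho\leq e^{-2\kappa}$, and put $c=2^{-k}\kappa$. By appending zeros we may assume $T=m^k$. For an interval $I$ of indices, let $S_I=\sum_{t\in I}Y_t$ and $\ell_I(z)=z^{-1}\log E[e^{zS_I}]$.

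Cut an interval $I$ of length $mn$, where $n\geq m$, into consecutive intervals $I_1,\ldots,I_m$ of length $n$. For $1\leq z\leq2^{k-1}$ we have $\prod_{j}\|e^{2zS_{I_j}}\|_\infty\leq e^{\kappa n}$, and $E[e^{2zS_{I_j}}]\geq1$ by Jensen's inequality. Splitting off the odd-numbered intervals one at a time with \eqref{cov} gives
\begin{equation*}
E\prod_{j\text{ odd}}e^{2zS_{I_j}}\leq\prod_{j\text{ odd}}E[e^{2zS_{I_j}}]+4mB\rho^ne^{\kappa n}\leq(1+\varepsilon)\prod_{j\text{ odd}}E[e^{2zS_{I_j}}],
\end{equation*}
where $\varepsilon=4Bme^{-\kappa m}$. The same holds for even $j$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\ell_I(z)\leq\varepsilon+\sum_{j=1}^m\ell_{I_j}(2z).
\end{equation*}

Start from $I=\{1,\ldots,m^k\}$ and $z=1$, and apply this inequality for $k-1$ rounds. At most $m^{k-1}$ intervals are cut, and we end with disjoint intervals $J$ of length $m$. For these $|2^{k-1}S_J|\leq1$, so the bound $e^x\leq1+x+x^2$ on $[-1,1]$ gives $\ell_J(2^{k-1})\leq2^{k-1}E[S_J^2]$. Therefore
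\begin{equation*}
\log E\exp\Big(\sum_{t=1}^TY_t\Big)\leq4Bm^ke^{-\kappa m}+2^{k-1}\sum_JE[S_J^2].
\end{equation*}
The first term is bounded in $m$, and $\sum_JE[S_J^2]\leq\sum_{|t-s|<m}|E[Y_tY_s]|$. \hfill$\square$

\begin{lemma}\label{lem-noise}
Let $\mathcal C=\bth_0+[-2R,2R]^M$. For each $\eta>0$ there is a constant $C_\eta$ such that
\begin{equation*}
\Xi_\eta:=\sup_{\bth\in\mathcal C}\big\{\WW(\bth)-\WW(\bth_0)-\eta D^2(\bth)\big\}\quad\text{satisfies}\quad E[\Xi_\eta]\leq\frac{C_\eta}{L_{NT}h^3}.
\end{equation*}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-noise}.}
Let $\bH$ be the diagonal matrix that multiplies the loading coordinates by $\sqrt{Th^3}$ and the factor coordinates by $\sqrt{Nh^3}$. Then $\|\bH(\bth-\bth_0)\|^2=NTh^3D^2(\bth)$. We apply Lemma \ref{lem-curve} to
\begin{equation*}
Q=\bH[-2R,2R]^M,\qquad Z(x)=\tau NTh^3\,\WW(\bth_0+\bH^{-1}x),
\end{equation*}
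where $\tau>0$ is a small constant chosen below. The constants implied by $\lesssim$ will not depend on $\tau$. The half-widths of $Q$ are at least one because $L_{NT}h^3\geq1$. Since $K^{(1)}$ is bounded and continuous, $Z$ is continuously differentiable and we may differentiate under the expectation.

Fix $y,v\in2Q$. Denote the blocks of $\bth_0+\bH^{-1}y$ by $\bl_i,\bff_t$ and those of $\bH^{-1}v$ by $\dot\bl_i,\dot\bff_t$. All their coordinates are bounded by $5R$. We have $v'\nabla Z(y)=\sum_{i,t}Y_{it}$, where
\begin{equation*}
Y_{it}=-\tau h^3w_{it}(\xi_{it}-E[\xi_{it}]),\qquad \xi_{it}=K_h^{(1)}(X_{it}-\bl_i'\bff_t),\qquad w_{it}=\dot\bl_i'\bff_t+\bl_i'\dot\bff_t .
\end{equation*}
The weights $w_{it}$ are not random, and
\begin{equation}\label{weights}
|w_{it}|\lesssim1,\qquad h^3\sum_{i,t}w_{it}^2\lesssim Th^3\sum_i\|\dot\bl_i\|^2+Nh^3\sum_t\|\dot\bff_t\|^2=\|v\|^2 .
\end{equation}
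By Assumption \ref{Ass5}, $\sup|K_h^{(1)}|\lesssim h^{-2}$ and $\int|K_h^{(1)}|\lesssim h^{-1}$. As the marginal and joint densities of the errors are bounded,
\begin{equation*}
|\xi_{it}|\lesssim h^{-2},\qquad E|\xi_{it}|\lesssim h^{-1},\qquad E[\xi_{it}^2]\lesssim h^{-3},\qquad E|\xi_{it}\xi_{is}|\lesssim h^{-2}\quad(t\neq s).
\end{equation*}
Take $m=\lceil1/h\rceil$ and $k=\lceil\gamma\rceil$. By Assumption \ref{Ass6}, $2\leq m\leq2/h$ and $T\leq m^k$. The bounds above and $2|w_{it}w_{is}|\leq w_{it}^2+w_{is}^2$ give $|Y_{it}|\lesssim\tau h\lesssim\tau/m$ and
\begin{equation*}
\sum_{|t-s|<m}|E[Y_{it}Y_{is}]|\lesssim\tau^2h^6(h^{-3}+mh^{-2})\sum_tw_{it}^2\lesssim\tau^2h^3\sum_tw_{it}^2 .
\end{equation*}
Each $Y_{it}$ is a function of $e^0_{it}$ alone. So there is a constant $\tau_0>0$ such that, for $\tau\leq\tau_0$, Lemma \ref{lem-mix} applies to $\{Y_{it}\}_{t\leq T}$ for every $i$. By independence across $i$ and \eqref{weights},
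\begin{equation*}
\log E\exp\{v'\nabla Z(y)\}\leq C_0N+C_0\tau^2\|v\|^2,
\end{equation*}
with $C_0$ independent of $\tau,y,v$.

Set $\tau=\min\{\tau_0,\eta/(3C_0)\}$. Lemma \ref{lem-curve} with $A=C_0N$ and $\beta=C_0\tau^2\leq\tau\eta/3$ shows that $\tau NTh^3E[\Xi_\eta]$ is at most $M$ times a constant depending on $\eta$. Since $M/(NT)\leq2r/L_{NT}$, the lemma follows. \hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{Thm1}.}
Let $\tilde\bth=(\hat\bL\hat\bS,\hat\bF\hat\bS)$ and $\hat d=d(\hat\bth,\bth_0)$. The point $\tilde\bth$ lies in $\mathcal C$ and has the same common components as $\hat\bth$. Hence $\MM(\tilde\bth)=\MM(\hat\bth)\geq\MM(\bth_0)$. Averaging Lemma \ref{lem-drift} over $i,t$ with $u=\bl_i'\bff_t-\bl_{0i}'\bff_{0t}$ gives $\MB(\bth)-\MB(\bth_0)\leq-a\,d^2(\bth,\bth_0)+Ch^4$ for every $\bth\in\bTh$. Take $\eta=a/(2C_1)$. By the definition of $\Xi_\eta$ and Lemma \ref{lem-id},
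\begin{align*}
0&\leq\{\MB(\hat\bth)-\MB(\bth_0)\}+\{\WW(\tilde\bth)-\WW(\bth_0)\}\\
&\leq-a\hat d^{\,2}+Ch^4+\eta D^2(\tilde\bth)+\Xi_\eta\ \leq\ -\frac a2\hat d^{\,2}+Ch^4+\Xi_\eta .
\end{align*}
Lemma \ref{lem-noise} now gives $E[\hat d^{\,2}]\lesssim h^4+(L_{NT}h^3)^{-1}\leq\delta_{NT}^2$. By Lemma \ref{lem-id} again,
\begin{equation*}
E\big[\|\hat\bL-\bL_0\hat\bS\|^2/N+\|\hat\bF-\bF_0\hat\bS\|^2/T\big]=E[D^2(\tilde\bth)]\lesssim\delta_{NT}^2 .
\end{equation*}
Parts (a), (b) and (c) follow from Markov's inequality. \hfill$\square$

\end{document}
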